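# On polynomial disjunctions and the Li-Richard example

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük proved that a mixed-integer set of Li and Richard, with $n$ integer variables and one continuous variable, has infinite rank with respect to $(n-1)$-branch split cuts. We determine how far this result extends to a much larger class of disjunctions. These require $s$ integral linear forms to take integer values, and impose arbitrary polynomial inequalities that hold on $\mathbb Z^n$ and whose degrees sum to at most $d$. A $t$-branch split disjunction has $s=0$ and $d=2t$. For $s=0$, we show that the rank of the Li-Richard set under the associated closure is infinite if $d<2n$, and is one otherwise. For $1\le s\le n-1$, the same dichotomy holds with threshold $2\lfloor (n-s)/2\rfloor+2$. Thus a single integral form roughly halves the degree needed.

## 1 Introduction and definitions

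Cook, Kannan and Schrijver [4] found a set with two integer variables whose convex hull is not reached by finitely many rounds of split cuts. Li and Richard [10] extended the example to $n$ integer variables and conjectured that using $n-1$ splits at a time does not help. Dash and Günlük [5] proved the conjecture.

Since $n$ splits do suffice for this example, the number $n-1$ cannot be raised. One can still ask whether the splits may be replaced by stronger consequences of integrality. A split disjunction can be written as a quadratic inequality, and it is implied by the integrality of one linear form. We allow arbitrary polynomial inequalities together with integrality conditions on linear forms. For every number of forms, we find the exact total degree at which the rank of the example becomes finite.

### 1.1 Valid polynomials and $(s,d)$-disjunctions

We call a real polynomial $f$ on $\mathbb R^n$ *valid* if $f(z)\ge0$ for all $z\in\mathbb Z^n$. If a polynomial $p$ takes integer values on $\mathbb Z^n$, then $p(p-1)$ is valid, and $p(p-1)\ge 0$ expresses the disjunction "$p\le0$ or $p\ge1$". Split disjunctions arise when $p$ has degree one. There are many other valid polynomials. For instance, every ellipsoid without interior integer points gives a valid quadratic.

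An *$(s,d)$-disjunction* is a set

$$D=\{x\in\mathbb R^n:\ \pi_j^Tx\in\mathbb Z\ \text{ for } j=1,\dots,s,\quad f_i(x)\ge0\ \text{ for } i=1,\dots,t\},$$

where $\pi_1,\dots,\pi_s\in\mathbb Z^n$ and $f_1,\dots,f_t$ are nonzero valid polynomials with $\sum_i\deg f_i\le d$. We call this sum the *total degree*. Neither $t\ge 0$ nor the size of the coefficients is restricted. The set $D$ is closed and contains $\mathbb Z^n$.

The *$(s,d)$-closure* of a compact convex set $Q\subseteq\mathbb R^n\times\mathbb R$ is

$$Q^{[1]}=\bigcap_D\operatorname{conv}\big(Q\cap(D\times\mathbb R)\big),$$

where $D$ ranges over all $(s,d)$-disjunctions. This operation is monotone in $Q$ and keeps every point of $Q\cap(\mathbb Z^n\times\mathbb R)$. We write $Q^{[k]}$ for its $k$th iterate. The *rank* of an inequality is the least $k$ for which it holds on $Q^{[k]}$, and is infinite if there is no such $k$.

### 1.2 The Li-Richard example

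Let $X^n_k=\{x\in\mathbb R^n: x\ge0,\ x_1+\dots+x_n\le k\}$ and $X=X_n^n$. It is convenient to use the extra coordinate

$$x_0=n-x_1-\dots-x_n,$$

so that $X$ is given by $x_0,\dots,x_n\ge0$. For a direction $v\in\mathbb R^n$ we put $v_0=-v_1-\dots-v_n$. For $\delta>0$, let

$$X(\delta)=\{x\in\mathbb R^n: x_i\ge\delta\text{ for } i=0,\dots,n\}.$$

Fix $w\in\operatorname{int}X$, and for $\epsilon>0$ define

$$L(\epsilon)=\operatorname{conv}\big((X\times\{0\})\cup\{(w,\epsilon)\}\big).$$

The Li-Richard set consists of the points $(x,y)\in L(\epsilon)$ with $x\in\mathbb Z^n$. A point of $L(\epsilon)$ with $y>0$ has $x\in\operatorname{int}X$, and $\operatorname{int} X$ contains no integer point. The convex hull of the set is therefore $X\times\{0\}$, and the only inequality missing from $L(\epsilon)$ is $y\le0$.

### 1.3 Earlier work

The main result of [5] concerns those $(0,2n-2)$-disjunctions that consist of $n-1$ split quadratics. The closest later work is by Dash, Günlük and Morán [6], who studied $(s,0)$-closures under the name of lattice closures. They obtained infinite rank for $s=n-1$ on a set with $n$ integer variables and one continuous variable. Both statements follow from Theorem 2.7 below.

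Valid quadratics go back to the sphere used by Balas [2], and were studied by Erdahl [8] and by Burer and Letchford [3]. Finite convergence for disjunctions given by a single lattice-free polyhedron was analyzed in [1, 7, 9]. Those results do not apply here, since the region removed by an $(s,d)$-disjunction is in general neither convex nor polyhedral.

We borrow two ideas. The induction over parallel slices in Lemma 2.2 is modeled on [5, Lemma 2.1], with orders of vanishing taking the place of a count of splits. The passage from an uncovered point to infinite rank follows [4, 5].

## 2 Main result

For $n\ge2$, define

$$d(n,0)=2n,\qquad d(n,s)=2\Big\lfloor\frac{n-s}{2}\Big\rfloor+2\quad\text{for }1\le s\le n-1.$$

We will prove that $y\le0$ has finite rank exactly when $d\ge d(n,s)$. Most of the work goes into showing that, below this threshold, all disjunctions meet one fixed set $X(\delta)$. We begin with two standard facts.

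**Lemma 2.1.** *(a) A nonzero valid polynomial has even degree.*

*(b) Let $k\ge0$ be an integer. A polynomial of degree at most $k$ that vanishes on $X_k^n\cap\mathbb Z^n$ is zero.*

*Proof.* For (a), choose $z\in\mathbb Z^n$ at which the leading form of $f$ is nonzero, and consider $f(mz)$ for integers $m\to\pm\infty$. Part (b) follows from Newton's formula

$$F(x)=\sum_{|\alpha|\le k}\Delta^\alpha F(0)\prod_i\binom{x_i}{\alpha_i},$$

because the forward difference $\Delta^\alpha F(0)$ is a linear combination of the values $F(\beta)$ at integer points $0\le\beta\le\alpha$. ∎

The next lemma treats the case without integral forms. For split quadratics it reduces to [5, Lemma 2.1].

**Lemma 2.2.** *Let $n\ge 0$ and $k\ge1$ be integers, and let $f_1,\dots,f_t$ be nonzero valid polynomials on $\mathbb R^n$ of total degree at most $2k-2$. Then there is a point $x$ with $x_1,\dots,x_n>0$ and $x_1+\dots+x_n<k$ at which every $f_i$ is positive.*

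*Proof.* We use induction on $n$. For $n=0$ the $f_i$ are positive constants and there is nothing to prove.

Let $n\ge1$. For each integer $j\ge0$, let $m_j$ be the multiplicity of the factor $x_n-j$ in $f_1\cdots f_t$. Let $a$ be the least $j\ge0$ with $m_j\le\min\{1,j\}$. If $a\ge1$, then $m_0\ge1$ and $m_1,\dots,m_{a-1}\ge2$. In all cases,

$$2a-1\le m_0+\dots+m_a\le 2k-2,$$

and in particular $a\le k-1$.

The restrictions $g_i(x')=f_i(x',a)$ are valid polynomials on $\mathbb R^{n-1}$. Let $e_i$ count the factors $x_n-j$ of $f_i$ with $0\le j\le a$, with multiplicity. Then $e_i\le \deg f_i$ for all $i$, and $\deg g_i\le\deg f_i-e_i$ whenever $g_i\ne0$. The nonzero $g_i$ therefore have total degree at most

$$(2k-2)-(2a-1)=2(k-a)-1.$$

By Lemma 2.1(a), this total is at most $2(k-a)-2$. Let $U$ be the open set of points $x'$ that have positive coordinates with sum less than $k-a$ and make every nonzero $g_i$ positive. By induction, $U\neq\emptyset$.

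If $m_a=0$, then no $g_i$ is zero, and $(x',a+\tau)$ has the required properties for $x'\in U$ and small $\tau>0$.

Otherwise $m_a=1$ and $a\ge1$. Exactly one $g_i$ is zero, say $g_1$, and $f_1=(x_n-a)h$ with $h(\cdot,a)\ne0$. Choose $x'\in U$ with $h(x',a)\ne0$, and choose a small $\tau$ with the sign of $h(x',a)$. All $f_i$ are positive at $(x',a+\tau)$. As $a\ge1$, this point has positive coordinates for either sign of $\tau$, and their sum is less than $k$. ∎

We now turn to integral forms. If the forms $\pi_j^Tx$ vanish on a linear subspace $V\subseteq\mathbb R^n$, then they take integer values on $\mathbb Z^n+V$. We therefore consider the finite set

$$A(V)=\{z\in X\cap\mathbb Z^n:\ (z+V)\cap\operatorname{int}X\ne\emptyset\}.$$

By convexity, each $z\in A(V)$ is a limit of points of $(z+V)\cap\operatorname{int}X$.

**Lemma 2.3.** *Let $V\subseteq\mathbb R^n$ be a linear subspace of dimension $r\ge1$, and let $F$ be a polynomial that vanishes on $A(V)$.*

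*(a) If $\deg F\le r-1$, then $F=0$. In particular, $A(V)\neq\emptyset$.*

*(b) If $\deg F\le r$, then $F$ vanishes on $z+V$ for every $z\in A(V)$.*

*Proof.* Suppose that some $v\in V$ is positive on an index set $I\subseteq\{0,\dots,n\}$ of size $m\ge1$. If $z\in X\cap\mathbb Z^n$ has $z_j\ge1$ for all $j\notin I$, then $z+\tau v\in\operatorname{int}X$ for small $\tau>0$, so $z\in A(V)$. These points $z$ form a translate of $X^n_{m-1}\cap\mathbb Z^n$. By Lemma 2.1(b),

$$\deg F\le m-1\quad\Longrightarrow\quad F=0. \tag{1}$$

Call $I\subseteq\{0,\dots,n\}$ a *basis* if the coordinate projection $V\to\mathbb R^I$ is bijective. A basis exists, so (1) applies with $m=r$. This proves (a). It also proves (b) if some vector of $V$ has $r+1$ positive coordinates. Assume from now on that there is no such vector.

We first determine $V$. For a basis $I$ and $i\in I$, let $v^i\in V$ be the vector with $v^i_i=1$ that vanishes on $I\setminus\{i\}$. Then

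$$v^i_j\le0\quad\text{for all }j\notin I, \tag{2}$$

since otherwise $v^i+\tau\sum_{i'\in I}v^{i'}$ would have at least $r+1$ positive coordinates for small $\tau>0$.

The $n+1$ coordinates of $v^i$ sum to zero, so $v^i_j<0$ for some $j=j(i)\notin I$. The set $(I\setminus\{i\})\cup\{j\}$ is again a basis, and its vector for the index $j$ is $v^i/v^i_j$. Applying (2) to this basis shows that $v^i$ has no second negative coordinate. Hence $v^i$ has the entry $1$ in position $i$, the entry $-1$ in position $j(i)$, and zeros elsewhere.

Fix a basis $I$. For each of the $n-r+1$ indices $j\notin I$, put

$$u_j=x_j+\sum_{i\in I:\ j(i)=j}x_i.$$

We use $(x_I,u)$, subject to $\sum_ju_j=n$, as coordinates on $\mathbb R^n$. The translates of $V$ are the sets on which $u$ is constant. An integer point of $X$ with all $u_j\ge1$ belongs to $A(V)$, because dividing each $u_j$ equally among its summands gives a point of $\operatorname{int}X$.

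Newton's formula in the variables $x_I$ gives

$$F=\sum_{|\alpha|\le r}c_\alpha(u)\prod_{i\in I}\binom{x_i}{\alpha_i}.$$

Here $c_\alpha$ is a polynomial of degree at most $r-|\alpha|$ on the hyperplane $\sum_j u_j=n$. Its value at $u$ is a linear combination of the values $F(\beta,u)$ with $\beta$ integral and $0\le\beta\le\alpha$.

Let $\alpha\ne0$, and put $b_j=\max\{1,\sum_{i:\,j(i)=j}\alpha_i\}$. If $u\ge b$ is an integer point of the hyperplane, then all these points $(\beta,u)$ lie in $A(V)$, and so $c_\alpha(u)=0$. At least one of the $n-r+1$ sums defining $b$ is positive. Therefore $\sum_jb_j\le|\alpha|+n-r$, that is,

$$n-\sum_jb_j\ge r-|\alpha|.$$

After one coordinate is dropped, the zero set of $c_\alpha$ thus contains a translate of $X^{n-r}_{r-|\alpha|}\cap\mathbb Z^{n-r}$. Lemma 2.1(b) gives $c_\alpha=0$. We conclude that $F=c_0(u)$ is constant on each translate of $V$, which proves (b). ∎

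Part (b) yields a bound that does not depend on the polynomials, as long as $V$ is fixed.

**Lemma 2.4.** *For every linear subspace $V\subseteq\mathbb R^n$ of dimension $r\ge1$ there is a number $\delta_V>0$ with the following property. Any nonzero valid polynomials $f_1,\dots,f_t$ of total degree at most $r$ are simultaneously nonnegative at some point of $(\mathbb Z^n+V)\cap X(\delta_V)$.*

*Proof.* Write $A=A(V)$. By Lemma 2.3(b), the values on $A$ of a polynomial $F$ of degree at most $r$ determine its restrictions to the sets $z+V$, $z\in A$, and they do so linearly. Hence there is a constant $C>0$ such that

$$|F(z+v)-F(z)|\le C\,\|v\|\max_{z'\in A}|F(z')| \tag{3}$$

for all such $F$, all $z\in A$, and all $v\in V$ with $\|v\|\le1$. For each $z\in A$, fix $v_z\in V$ with $\|v_z\|<\min\{1,1/C\}$ and $z+v_z\in\operatorname{int}X$. Choose $\delta_V$ so that $X(\delta_V)$ contains these finitely many points.

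Given $f_1,\dots,f_t$ and $\eta>0$, let $F=\prod_i(f_i+\eta)$. Every factor is positive on $\mathbb Z^n$. Let $z$ maximize $F$ over $A$. By (3), $F$ has no zero on the segment from $z$ to $z+v_z$. No factor can change sign on this segment, so $f_i(z+v_z)>-\eta$ for all $i$.

Since $A$ is finite, the same $z$ occurs for a sequence of values $\eta\to0$. For this $z$ we have $f_i(z+v_z)\ge0$ for all $i$. ∎

It remains to remove the dependence on $V$. The idea is that a sequence of distinct integrality conditions loses at least one form in the limit, after which Lemma 2.3(a) suffices.

**Lemma 2.5.** *Let $n\ge2$, $0\le s\le n-1$ and $d<d(n,s)$. There is a number $\delta>0$ such that every $(s,d)$-disjunction meets $X(\delta)$.*

*Proof.* Suppose that for each integer $\nu\ge1$ some $(s,d)$-disjunction $D_\nu$ misses $X(1/\nu)$. Discard its constant polynomials, and scale the others to have coefficient vectors of unit length. After passing to a subsequence, the number of polynomials and their degrees are fixed, and the polynomials converge to limits $f_1,\dots,f_t$. The limits are nonzero and valid. By Lemma 2.1(a), the total degree is at most $d(n,s)-2$, both along the sequence and in the limit.

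If $s=0$, Lemma 2.2 with $k=n$ gives a point of $\operatorname{int}X$ at which all $f_i$ are positive. This point lies in $D_\nu\cap X(1/\nu)$ for large $\nu$, a contradiction.

Now let $s\ge1$ and $r=n-s$. The total degree is then at most $r$. Choose a rational subspace $W_\nu$ of dimension $s$ containing the vectors $\pi_j$ of $D_\nu$, and let $\Lambda_\nu=W_\nu\cap\mathbb Z^n$. For a subgroup $\Gamma\subseteq\mathbb Z^n$, write

$$H(\Gamma)=\{x\in\mathbb R^n:\pi^Tx\in\mathbb Z\text{ for all }\pi\in\Gamma\}.$$

Every point of $H(\Lambda_\nu)$ satisfies the integrality conditions of $D_\nu$.

By a diagonal argument, we may assume that each $\pi\in\mathbb Z^n$ either lies in $\Lambda_\nu$ for all large $\nu$ or lies outside $\Lambda_\nu$ for all large $\nu$. The vectors of the first kind form a group $\Lambda$. It is finitely generated, so $\Lambda\subseteq\Lambda_\nu$ for large $\nu$. Let $V=\Lambda^\perp$, and note that $\dim V\ge r$.

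If $\dim V=r$, then $W_\nu=V^\perp$ for large $\nu$, and hence $\mathbb Z^n+V\subseteq H(\Lambda_\nu)$. Lemma 2.4 shows that $D_\nu$ meets $X(\delta_V)$, which is a contradiction once $1/\nu\le\delta_V$.

If $\dim V\ge r+1$, then by Lemma 2.3(a) the product $f_1\cdots f_t$ is nonzero at some $z\in A(V)$. All $f_i$ are positive at $z$. Moving slightly within $z+V$, we find an open ball $B$, centered at a point of $H(\Lambda)$, whose closure lies in $\operatorname{int}X$ and on whose closure all $f_i$ are positive. For large $\nu$, we have $B\subseteq X(1/\nu)$, and the polynomials of $D_\nu$ are positive on $B$. It therefore suffices to show that $B$ meets $H(\Lambda_\nu)$ for large $\nu$.

Let $\mu_\nu$ and $\mu$ be the Haar probability measures of the closed subgroups $H(\Lambda_\nu)/\mathbb Z^n$ and $H(\Lambda)/\mathbb Z^n$ of the torus $\mathbb R^n/\mathbb Z^n$. Their Fourier transforms are the indicator functions of $\Lambda_\nu$ and $\Lambda$. The former converge pointwise to the latter, so $\mu_\nu\to\mu$ weakly. The image of $B$ in the torus is open and has positive $\mu$-measure. It thus has positive $\mu_\nu$-measure for large $\nu$. As $H(\Lambda_\nu)$ is invariant under integer translations, it meets $B$. ∎

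We next construct disjunctions that attain the threshold. We use a consequence of the arithmetic-geometric mean inequality: if $m$ positive numbers have sum less than $m$, then their product lies in $(0,1)$.

**Lemma 2.6.** *Let $n\ge2$.*

*(a) If $k_1,\dots,k_t$ are positive integers with sum $n$, there are valid polynomials of degrees $2k_1,\dots,2k_t$ that define a $(0,2n)$-disjunction missing $\operatorname{int}X$.*

*(b) If $1\le s\le n-1$ and $\delta>0$, there is an $(s,d(n,s))$-disjunction with a single polynomial that misses $X(\delta)$.*

*Proof.* (a) Partition $x_1,\dots,x_n$ into groups of sizes $k_1,\dots,k_t$. Let $p_i$ be the product of the $i$th group, and put $f_i=p_i(p_i-1)$. At a point of $\operatorname{int}X$, all $p_i$ are positive and $p_1\cdots p_t<1$. Some $p_i$ then lies in $(0,1)$, so $f_i$ is negative there.

(b) Put $r=n-s$ and $q=\lfloor r/2\rfloor+1$, so that $d(n,s)=2q\ge r+1$. Partition $\{0,\dots,n\}$ into sets $K,J,J'$ with

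$$|K|=s-1,\qquad |J|=\lceil r/2\rceil+1,\qquad |J'|=\lfloor r/2\rfloor+1,\qquad 0\in J'.$$

As integral forms we take $x_j$ for $j\in K$ and $u=\sum_{j\in J}x_j$. Let $Y$ be the compact set of points of $X(\delta)$ at which these $s$ forms are integers. On $Y$ we have $x_j\ge1$ for $j\in K$, and therefore

$$0<\sum_{j\in J'}x_j\le r+1-u. \tag{4}$$

It follows that $Y$ is the union of the compact sets $Y_\ell=\{x\in Y:u=\ell\}$ for $\ell=1,\dots,r$.

For each level $\ell$, let $m_\ell=\min\{\ell,r+1-\ell\}$, and note that $m_\ell\le q$. We define a polynomial $p_\ell$, a sign $\sigma_\ell$ and a position $\kappa_\ell$ as follows.

- If $\ell\le\lceil r/2\rceil$, then $p_\ell$ is a product of $m_\ell$ distinct coordinates from $J$, and $\sigma_\ell=1$, $\kappa_\ell=2m_\ell-1$.
- If $\ell>\lceil r/2\rceil$, then $p_\ell$ is a product of $m_\ell$ distinct coordinates from $J'$, and $\sigma_\ell=-1$, $\kappa_\ell=2m_\ell$.

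On $Y_\ell$, the coordinates in the chosen set $J$ or $J'$ are positive and sum to at most $m_\ell$. In the second case this follows from (4). The product omits at least one of these coordinates. Hence

$$0<p_\ell<1\quad\text{on }Y_\ell. \tag{5}$$

Now define

$$g_\ell(u)=\prod_{i=1}^{2(q-m_\ell)}(u-\ell-\sigma_\ell\, i).$$

This polynomial has an even number of consecutive integer roots. It is thus nonnegative on $\mathbb Z$, and $g_\ell(\ell)>0$.

The positions $\kappa_\ell$ put the levels in the order $1,r,2,r-1,\dots$. The levels that come after $\ell$ in this order are consecutive integers, starting at $\ell+\sigma_\ell$ and running in direction $\sigma_\ell$. There are at most $r+1-2m_\ell\le2(q-m_\ell)$ of them. Thus

$$g_\ell(\ell')=0\quad\text{whenever }\kappa_{\ell'}>\kappa_\ell. \tag{6}$$

For $\eta>0$, consider

$$f_\eta=\sum_{\ell=1}^r\eta^{\kappa_\ell}\,g_\ell(u)\,p_\ell(p_\ell-1).$$

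Each summand is valid and has degree $2q$, so $f_\eta$ is valid and has degree at most $2q$. On $Y_\ell$, the summands with position less than $\kappa_\ell$ vanish by (6). As $\eta\to0$, we therefore have

$$\eta^{-\kappa_\ell}f_\eta\ \longrightarrow\ g_\ell(\ell)\,p_\ell(p_\ell-1)\quad\text{uniformly on }Y_\ell.$$

By (5) and compactness, the limit is bounded above on $Y_\ell$ by a negative constant. For small $\eta$, the polynomial $f_\eta$ is thus negative on all of $Y$, and the disjunction misses $X(\delta)$. ∎

For example, when $n=4$ and $s=1$, the integral form is $u=x_1+x_2+x_3$, and one may take

$$f_\eta=\eta(u-2)(u-3)x_1(x_1-1)+\eta^2(u-1)(u-2)x_4(x_4-1)+\eta^3x_1x_2(x_1x_2-1).$$

This has degree four, whereas total degree eight is needed without the form $u$.

We can now prove the main result.

**Theorem 2.7.** *Let $n\ge2$, $0\le s\le n-1$, $w\in\operatorname{int}X$ and $\epsilon>0$. Let $Q^{[k]}$ be the $k$th $(s,d)$-closure of $L(\epsilon)$.*

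*(a) If $d<d(n,s)$, there is a number $\rho>0$, independent of $\epsilon$, such that $L(\rho^k\epsilon)\subseteq Q^{[k]}$ for all $k$. In particular, $y\le0$ has infinite rank.*

*(b) If $d\ge d(n,s)$, then $Q^{[1]}=X\times\{0\}$.*

*Proof.* Let $\omega=\min\{w_0,\dots,w_n\}>0$.

(a) Take $\delta$ from Lemma 2.5, and put $\theta=\delta/n$ and $\lambda=\omega/n$. Both numbers lie in $(0,1)$. Let $D$ be an $(s,d)$-disjunction and choose $\bar x\in D\cap X(\delta)$. All coordinates of points of $X$ are at most $n$, so $\bar x_i\ge\theta w_i$ and $w_i\ge\lambda\bar x_i$ for $i=0,\dots,n$. Equivalently,

$$\bar x\in\theta w+(1-\theta)X\qquad\text{and}\qquad w\in\lambda\bar x+(1-\lambda)X.$$

The first relation shows that $(\bar x,\theta\epsilon)$ belongs to $L(\epsilon)\cap(D\times\mathbb R)$. The vertices of $X\times\{0\}$ also belong to this set, as they are integral. By the second relation, its convex hull contains $(w,\lambda\theta\epsilon)$.

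The number $\rho=\lambda\theta$ depends on neither $D$ nor $\epsilon$. Hence the closure of $L(\epsilon)$ contains $L(\rho\epsilon)$ for every $\epsilon>0$. The claim follows by monotonicity and induction on $k$.

(b) Every $(x,y)\in L(\epsilon)$ satisfies $x_i\ge\omega y/\epsilon$ for $i=0,\dots,n$. By Lemma 2.6, for each $\delta>0$ some $(s,d)$-disjunction $D$ misses $X(\delta)$. The inequality $y\le\epsilon\delta/\omega$ then holds on $L(\epsilon)\cap(D\times\mathbb R)$, and hence on $Q^{[1]}$. Letting $\delta\to0$ completes the proof. ∎

When there are no integral forms, it does not matter how the degree is distributed among the polynomials.

**Corollary 2.8.** *Let $n\ge2$, and fix nonnegative integers $d_1,\dots,d_t$. Consider the closure defined by all systems $f_1\ge0,\dots,f_t\ge0$ of valid polynomials with $\deg f_i\le d_i$. Then $y\le0$ has finite rank for $L(\epsilon)$ if and only if $\sum_i\lfloor d_i/2\rfloor\ge n$. In that case a single system implies $y\le0$.*

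*Proof.* If the sum is less than $n$, the total degree is at most $2n-2$ by Lemma 2.1(a), and Theorem 2.7(a) applies. Otherwise, choose integers $0\le k_i\le\lfloor d_i/2\rfloor$ with sum $n$. Apply Lemma 2.6(a) to the positive $k_i$, and let the remaining polynomials equal $1$. ∎

## 3 Concluding comments

The proof of Theorem 2.7(a) uses a disjunction only at the vertices of $X\times\{0\}$ and at the single height $y=\theta\epsilon$. It therefore also covers polynomials $f_i(x,y)$ that are nonnegative on $\mathbb Z^n\times\mathbb R$, with only their degrees in $x$ counted toward $d$.

The drop in the threshold between $s=0$ and $s=1$ cannot be obtained with splits. One integral form and at most $n-2$ splits are implied by $n-1$ integral forms, so they give infinite rank by the case $(s,d)=(n-1,0)$ of the theorem. With one form, split quadratics thus need total degree $2n-2$, while a general polynomial needs degree only $n$ or $n+1$, whichever is even.

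For $s\ge1$, our proof of Theorem 2.7(b) uses infinitely many disjunctions, one for each accuracy $\delta$. The least $d$ for which a single $(s,d)$-disjunction implies $y\le0$ lies between $d(n,s)$ and $2(n-s)$, and we have not determined it. Finally, all our thresholds concern the Li-Richard family. They do not address the question in [5] of whether other sets need superlinearly many splits.
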